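\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\sT}{\mathbb{T}}
\newcommand{\sA}{\mathbb{A}}
\newcommand{\sO}{\mathbb{O}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\hp}{\widehat p}
\newcommand{\hq}{\widehat q}
\newcommand{\hv}{\widehat v}
\newcommand{\hn}{\widehat n}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
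\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}

\title{\bf Conformalized Tensor Completion with Optimal Coverage Error under Dependent Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformalized tensor completion attaches prediction intervals to the missing entries of an arbitrary tensor. Sun and Chen model the missingness by an Ising model with a low tensor-train rank parameter. They bound the coverage shortfall only for independent missingness, and their bound is of order at least $\sqrt{D/N}$, where $N$ is the number of entries and $D$ is the number of tensor-train parameters. In this paper, we give a new calibration step whose expected coverage is within $O(D/N)$ of the target, from both sides. The guarantee holds for the Ising model on any graph of bounded degree, at any fixed temperature, for every data tensor and every completion algorithm. The realized coverage and the calibrated thresholds are accurate to order $N^{-1/2}+D/N$. We prove matching minimax lower bounds for the thresholds and, among rules with non-degenerate thresholds, for the expected coverage. We also show that the method has to change: weighted conformal prediction with bounded weights computed from the missingness pattern alone can under-cover by order $\sqrt{D/N}$, already at rank one.
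\end{abstract}

\section{Introduction}\label{sec:intro}
A tensor completion algorithm predicts the missing entries of a multi-way array from the observed ones. Conformal prediction turns these predictions into intervals by calibrating on held-out entries, and it needs no model for the array. It does need a model for the missingness, because observed entries may be easier to predict than missing ones. In spatial data, moreover, nearby entries tend to go missing together.

\citet{gui} apply weighted conformal prediction \citep{tib} to matrices with independently missing entries. Their coverage shortfall is bounded by the $\ell_1$ error of the estimated weights, which gives the rate $d^{-1/4}$ for a $d\times d$ matrix with a low-rank propensity parameter. \citet{sun} treat tensors of size $d_1\times\cdots\times d_K$ and propose an Ising model whose parameter has tensor-train rank $(r_1,\ldots,r_{K-1})$. Their coverage theorem assumes that the interactions vanish. Up to exponentially small terms, it bounds the shortfall by a multiple of
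\begin{equation}\label{eq:old}
\sqrt{r^*\bar d/N},\qquad r^*=\prod_k r_k,\quad \bar d=\sum_k d_k,\quad N=\prod_k d_k .
\end{equation}
They leave the dependent case open. Among related results, \citet{liang} obtain joint coverage of groups of entries for known sampling weights. \citet{yuan} allow corrupted entries and retain the first-order weight error. \citet{lunde} prove asymptotic validity for exchangeable arrays with graphon missingness.

In this paper, we prove a coverage guarantee for the dependent model, and we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
D/N,\qquad D=\sum_{k=1}^K r_{k-1}d_kr_k\le r^*\bar d,\qquad r_0=r_K=1 .
\end{equation}
The new rate is at most the square of the old one, and it bounds over-coverage as well (Theorem~\ref{thm:main}). It is optimal, with no logarithmic gap (Theorem~\ref{thm:lower}). It cannot be reached by a better analysis of the earlier algorithm, or by a better estimator of the propensities from the missingness pattern (Theorem~\ref{thm:barrier}).

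The main idea is to impute the non-conformity scores on one part of the tensor from another part. The imputed scores may be wrong at every entry. They only have to agree with the true scores along the directions in which the estimated propensities can err. We insert them into an augmented inverse-probability equation \citep{robins}. Such equations were used to calibrate prediction sets by \citet{yang} and \citet{qiu}, whose product bounds gain over first order when the conditional score distribution can be estimated. That is not possible for an arbitrary tensor. The closest idea is due to \citet{wang}. For average treatment effects with i.i.d.\ data and a sparse logistic propensity, they choose the augmentation by matching covariate moments across sample splits, using the fact that the true outcomes are feasible. We extend this device to a nonlinear model, to a single dependent sample, and to all thresholds at once. A separate stability argument then controls the expected coverage at the data-dependent threshold to order $D/N$, which can be far below $N^{-1/2}$. Dependence is handled by the coding method of \citet{besag}. See \citet{dagan} and \citet{miles} for related conditioning and splitting arguments with one sample of a random field.

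Section~\ref{subsec:notation} fixes the notation. Section~\ref{sec:method} describes the problem and the missing propensity model, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:theory} states the guarantees and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material.

\subsection{Notation}\label{subsec:notation}
Calligraphic letters denote tensors and blackboard letters denote sets. Let $K\ge2$, $d_k\ge2$ and $\sS=[d_1]\times\cdots\times[d_K]$. We write $\fn{\cdot}$ and $\|\cdot\|_\infty$ for the Frobenius norm and the max-norm, and $\|x\|_{\sA}^2=\sum_{s\in\sA}x_s^2$ for $\sA\subset\sS$.

The $k$-th unfolding of a tensor is the matrix whose rows are indexed by the first $k$ modes and whose columns are indexed by the others. The tensor-train (TT) rank is the vector of ranks of the $K-1$ unfoldings \citep{ose}. We fix a vector $\mathbf r=(r_1,\ldots,r_{K-1})$ of positive integers with
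\begin{equation}\label{eq:adm}
r_k\le r_{k-1}d_k,\qquad r_{k-1}\le d_kr_k\qquad(1\le k\le K).
\end{equation}
This loses no generality, since the TT rank of every nonzero tensor obeys these inequalities. The numbers $N$ and $D$ are as in \eqref{eq:old} and \eqref{eq:new}. Note that $\log N\le D$.

\section{Method}\label{sec:method}
Let $\X\in\mathbb R^{\sS}$ be a fixed tensor. A random mask $\W\in\{-1,1\}^{\sS}$ reveals $\X_s$ when $\W_s=1$. Put $Z_s=\ind{\W_s=1}$, $\sS_{miss}=\{s:Z_s=0\}$ and $M=|\sS_{miss}|$. A random $\X$ that is independent of the mask is covered by conditioning.

\subsection{Conformalized Tensor Completion}
Each observed entry goes independently to the training set $\sS_{tr}$ with probability $q\in(0,1)$, and otherwise to the calibration set $\sS_{cal}$. Any completion algorithm is run on the training entries and returns $\hX$. We condition on its internal randomness. A real-valued score function $S$, such as $S(x,y)=|x-y|$, defines $V_s=S(\X_s,\hX_s)$. Thresholds $\hq_s\in[-\infty,\infty]$ then give the prediction sets
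\[
\widehat C_s=\{x:S(x,\hX_s)\le\hq_s\},\qquad s\in\sS_{miss}.
\]
Ties between scores are broken by a fixed ordering of $\sS$, both in the algorithm and in $\widehat C_s$. Our algorithm uses only the order of the scores, so we may treat the $V_s$ as distinct real numbers.

Fix $\alpha\in(0,1)$, and let $F(t)=M^{-1}\sum_{s\in\sS_{miss}}\ind{V_s\le t}$ be the distribution function of the missing scores. We study the average coverage and the threshold error,
\[
\Cov=\frac1M\sum_{s\in\sS_{miss}}\ind{\X_s\in\widehat C_s},\qquad
\Err=\frac1M\sum_{s\in\sS_{miss}}|F(\hq_s)-(1-\alpha)| .
\]
If $M=0$, set $F\equiv1$, $\Cov=1$ and $\Err=0$. The theorems of \citet{gui} and \citet{sun} are lower bounds on $\E[\Cov]$. The quantity $\Err$ measures, on the quantile scale, the distance to the threshold that an oracle would choose after seeing the missing entries. It excludes useless rules, such as reporting $\mathbb R$ with probability $1-\alpha$ and $\emptyset$ otherwise.

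\subsection{Missing Propensity Model}
Fix a graph on $\sS$, with adjacency written $i\sim j$. In the model of \citet{sun},
\begin{equation}\label{eq:ising}
\Prob(\W=w)\propto\exp\Big\{\sum_{\{i,j\}:\,i\sim j}g(\B^*_i,\B^*_j)w_iw_j+\sum_ih(\B^*_i)w_i\Big\},
\end{equation}
where $g,h$ are known and $\B^*$ is unknown.

\begin{assumption}\label{assp}
The graph has maximum degree at most $\Delta$. The parameter $\B^*$ lies in the set $\sB$ of tensors with TT rank at most $\mathbf r$ and max-norm at most $\xi>0$. For arguments in $[-\xi,\xi]$, the function $g$ is symmetric and $L$-Lipschitz in each argument, $|g|,|h|\le L$, and $|x-y|/L\le|h(x)-h(y)|\le L|x-y|$.
\end{assumption}

No smallness of $L\Delta$ is required, so the mask may have long-range correlations. The hypotheses of the coverage theorem of \citet{sun} are a special case. They take $g=0$ and $h$ smooth and non-decreasing, and their curvature condition $\gamma_\xi>0$ forces $h'>0$ on $[-\xi,\xi]$. From now on, $c$ and $C$ denote positive constants that depend only on $(K,\Delta,L,\xi,q)$ and may change between occurrences.

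We divide the non-training entries into folds by a random coloring. Fix a proper coloring $\chi^0$ of the graph with colors in $[\Delta+1]$. Give each entry an independent uniform permutation of $[\Delta+1]$. Visit the entries in increasing order of $\chi^0$, and let $\chi_s$ be the first color in the permutation of $s$ that no neighbor has yet received. Then $\chi$ is a proper coloring. Also draw independent uniform signs $\sigma_s$. The \emph{labels} $(\chi_s,\sigma_s)$ are drawn independently of $(\W,\sS_{tr})$. A \emph{fold} is the set of entries of $\sS\setminus\sS_{tr}$ with a given label, so there are $\ell=2(\Delta+1)$ folds. A fold contains both calibration entries and missing entries.

For $\B\in\sB$, define
\begin{equation}\label{eq:p}
\theta_s(\B)=h(\B_s)+\sum_{j\sim s}g(\B_s,\B_j)\W_j,\qquad
p_s(\B)=\frac{(1-q)e^{2\theta_s(\B)}}{1+(1-q)e^{2\theta_s(\B)}},
\end{equation}
and let $p^*=p(\B^*)$. Since $|\theta_s|\le(\Delta+1)L$, there is a known constant $\kappa>0$ with $\kappa\le p_s(\B)\le1-\kappa$.

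\begin{proposition}\label{prop:ind}
Fix a color $k$ and let $\sI=\{s\notin\sS_{tr}:\chi_s=k\}$. Let $\mathfrak F$ be the $\sigma$-field generated by $\sS_{tr}$, $\chi$ and $(\W_s:\chi_s\ne k)$. The set $\sI$, all scores, and the functions $p_s(\cdot)$ for $s\in\sI$ are $\mathfrak F$-measurable. Given $\mathfrak F$, the variables $Z_s$, $s\in\sI$, are independent Bernoulli$(p_s^*)$ variables and are independent of the signs.
\end{proposition}

The proof is in Appendix~\ref{app:ind}. Note that \eqref{eq:p} uses the full mask at the neighbors of $s$, whereas \citet{sun} use the mask of the training set.

\section{Estimating Algorithm}\label{sec:alg}
We compute one threshold for each target fold $\sT$. Let $\sA$ be the auxiliary fold with the same color and the opposite sign, and let $\sO=\sA\cap\sS_{cal}$. Optimizers below are selected by a fixed rule that depends only on the optimization problem.

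\medskip\noindent\textit{\underline{Step I: Estimate the Propensities.}} Compute
\begin{equation}\label{eq:mle}
\hB\in\operatorname*{arg\,max}_{\B\in\sB}\sum_{s\in\sA}\big[Z_s\log p_s(\B)+(1-Z_s)\log(1-p_s(\B))\big].
\end{equation}
Put $\hp=p(\hB)$ and $\delta_s(\B)=p_s(\B)/\hp_s-1$. Thus $\delta(\B)$ is the relative error that $\hp$ would have if $\B$ were the truth.

\medskip\noindent\textit{\underline{Step II: Impute the Scores.}} For $v\in(-\infty,\infty]^{\sT}$, define $\Psi(v)=\Psi_1(v)+\Psi_2(v)$ by
\begin{align*}
\Psi_1(v)&=\sup_{\B\in\sB,\,t\in\mathbb R}\bigg\{\Big|\sum_{s\in\sT}\delta_s(\B)\ind{v_s\le t}-\sum_{s\in\sO}\frac{\delta_s(\B)}{\hp_s}\ind{V_s\le t}\Big|-\fn{\B-\hB}^2\bigg\},\\
\Psi_2(v)&=\sup_{J}\bigg\{\sum_{s\in\sT}\ind{v_s\in J}-\frac2\kappa\sum_{s\in\sO}\ind{V_s\in J}\bigg\},
\end{align*}
where $J$ ranges over the intervals of $(-\infty,\infty]$. Taking $\B=\hB$ and $J=\emptyset$ shows that both terms are nonnegative. The first balances the two folds along every candidate error direction. The second keeps the imputed scores from clustering, which will make the threshold stable. With $\mathbb V=\{V_s:s\in\sO\}\cup\{\infty\}$, compute
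\begin{equation}\label{eq:impute}
\hv\in\operatorname*{arg\,min}_{v\in\mathbb V^{\sT}}\Psi(v).
\end{equation}

\medskip\noindent\textit{\underline{Step III: Calibrate.}} For $t\in[-\infty,\infty]$, let
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\sum_{s\in\sT\cap\sS_{miss}}\big[\ind{\hv_s\le t}-(1-\alpha)\big]
+\sum_{s\in\sT\cap\sS_{cal}}\frac{1-\hp_s}{\hp_s}\big[\ind{V_s\le t}-\ind{\hv_s\le t}\big].
\end{equation}
This is a right-continuous step function with $\Gamma(-\infty)\le0\le\Gamma(\infty)$. It need not be monotone. The threshold of the fold is $\hq_{\sT}=\min\{t:\Gamma(t)\ge0\}$.

\begin{algorithm}[htb]
\caption{Debiased Conformalized Tensor Completion}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} observed entries, level $\alpha$, split probability $q$, the model in Assumption~\ref{assp}, any completion algorithm.
\State Draw $\sS_{tr}$, fit $\hX$ on it, and compute $V_s$ for $s\in\sS_{cal}$. Draw the labels.
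\For{each of the $\ell$ folds $\sT$}
\State Compute $\hB$ by \eqref{eq:mle}, $\hv$ by \eqref{eq:impute} and $\Gamma$ by \eqref{eq:Gamma}.
\State Set $\hq_s\gets\hq_{\sT}$ for all $s\in\sT\cap\sS_{miss}$.
\EndFor
\State \textbf{Output:} the sets $\widehat C_s$, $s\in\sS_{miss}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Error Decomposition]
The function $\Gamma$ estimates the excess number of covered entries,
\[
G(t)=\sum_{s\in\sT}(1-Z_s)\big[\ind{V_s\le t}-(1-\alpha)\big].
\]
With $e_s(t)=\ind{V_s\le t}-\ind{\hv_s\le t}$, we have $\Gamma(t)-G(t)=\sum_{s\in\sT}(Z_s/\hp_s-1)e_s(t)$. Hence
\begin{equation}\label{eq:decomp}
\Gamma(t)-G(t)=H(t)+\sum_{s\in\sT}\delta_s(\B^*)e_s(t),\qquad
H(t)=\sum_{s\in\sT}\frac{Z_s-p^*_s}{\hp_s}\,e_s(t).
\end{equation}
Steps I and II do not use $(Z_s)_{s\in\sT}$, so $H(t)$ is centered for fixed $t$. The Cauchy--Schwarz inequality would bound the remaining sum by order $\sqrt{DN}$. Step II reduces it to order $D$.
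\end{remark}

\section{Theoretical Results}\label{sec:theory}
\subsection{Ising Model Coverage Guarantee}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{assp}, for every $\X$, every completion algorithm, every score function and every $\alpha\in(0,1)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:mean}
\big|\E[\Cov]-(1-\alpha)\big|\le C\,\frac DN .
\end{equation}
Moreover, for every $u\ge1$, with probability at least $1-Ce^{-u}$,
\begin{equation}\label{eq:real}
|\Cov-(1-\alpha)|+\max_{\sT}|F(\hq_{\sT})-(1-\alpha)|\le C\Big(\sqrt{\frac uN}+\frac DN\Big),
\end{equation}
and the estimator of each fold satisfies
\begin{equation}\label{eq:est}
\fn{\hB-\B^*}^2\le C(D+u).
\end{equation}
In particular, $\E[\Err]\le C(N^{-1/2}+D/N)$.
\end{theorem}

The proof occupies Appendices~\ref{app:est}--\ref{app:cov}.

\begin{remark}[Comparison of Rates]
Let $d_k=d$ and $r_1=\cdots=r_{K-1}=r$. The bound \eqref{eq:old} is of order $(r/d)^{(K-1)/2}$ and requires $g=0$. The bound \eqref{eq:mean} is of order $r/d$ for $K=2$ and $r^2/d^{K-1}$ for $K\ge3$, and it allows $g\neq0$. For three-way tensors, $r/d$ becomes $(r/d)^2$. Inequality \eqref{eq:est} also supplies an estimation bound for the Ising model, which \citet{sun} left open, although it concerns the estimator \eqref{eq:mle} and not theirs.
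\end{remark}

\begin{remark}[Common Threshold and Exact Validity]
By \eqref{eq:real}, the threshold of any one fold can be used for all missing entries with the same order of realized coverage error. Since $C$ does not depend on $\alpha$, running the algorithm at level $\alpha-CD/N$, when this is positive, gives $1-\alpha\le\E[\Cov]\le1-\alpha+2CD/N$.
\end{remark}

\subsection{Lower Bounds}
In this subsection we take $\hX=0$, $S(x,y)=|x-y|$, and tensors $\X$ with distinct entries in $(0,1)$, so that $V_s=\X_s$. A \emph{rule} is any, possibly randomized, map from $(\W,\sS_{tr})$ and the observed entries to thresholds $(\hq_s)_{s\in\sS_{miss}}$. Suprema are over such $\X$ and over $\B^*\in\sB$. Subscripts on constants indicate additional dependence.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{assp} holds, that $g(x,0)=g(0,0)$ for $|x|\le\xi$, and that $N\ge C$. Every rule satisfies
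\[
\sup\E[\Err]\ge c_\alpha\big(N^{-1/2}+D/N\big).
\]
Every rule with $\sup\E[\Err]\le\alpha(1-\alpha)/2$ satisfies
\[
\sup\big|\E[\Cov]-(1-\alpha)\big|\ge c_\alpha D/N .
\]
\end{theorem}

The condition on $g$ holds for $g=0$ and for all multiples of $xy$, which are the choices used by \citet{sun}. The proof is in Appendix~\ref{app:lower}. The next result, proved in Appendix~\ref{app:barrier}, explains why Step II looks at the scores.

\begin{theorem}\label{thm:barrier}
Let $d_1=\cdots=d_K=d$, $g=0$ and $h(x)=x/2$. Let the weights $\omega_s\in[1/\Lambda,\Lambda]$, $s\in\sS$, be any functions of $(\W,\sS_{tr})$ and of independent randomness. For $s\in\sS_{miss}$, let $\hq_s$ be the $(1-\alpha)$-quantile of the distribution with masses proportional to $\omega_j$ at $V_j$, $j\in\sS_{cal}$, and to $\omega_s$ at $\infty$. If $d\ge C_{\alpha,\Lambda}$, there exist $\X$ and a rank-one $\B^*\in\sB$ such that
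\[
\E[\Cov]\le1-\alpha-c_{\alpha,\Lambda}\,d^{-(K-1)/2}.
\]
\end{theorem}

\begin{remark}[Separation of the Two Methods]
Under its assumption $\|\hB\|_\infty\le\xi$, the algorithm of \citet{sun} has this form with $\Lambda=e^\xi$. At fixed rank, its worst-case shortfall is therefore of order at least $d^{-(K-1)/2}$, while that of Algorithm~\ref{alg} is $O(d^{-(K-1)})$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the cost of not knowing the missing propensities in conformalized tensor completion. It is of order $D/N$, with or without Ising dependence, and reweighting based on the mask alone does not attain it.

There are two limitations. First, the results are statistical. Like the theorem of \citet{sun}, ours uses a global optimizer of a rank-constrained likelihood, and it also uses a global optimizer of \eqref{eq:impute}. We do not give a polynomial-time implementation or numerical experiments. Second, the propensity model must be correctly specified, and we have not optimized the dependence of the constants on $(K,\Delta,L,\xi,q)$. In particular, the rates do not address observation probabilities that tend to zero.

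\newpage
\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
Section~\ref{app:proofs} proves the results of the paper. Section~\ref{app:lemmas} collects three standard tools.

\section{Proofs of Theorems and Propositions}\label{app:proofs}
For a random variable $R$, write $R\preceq D$ if $\Prob(R>C(D+u))\le Ce^{-u}$ for all $u\ge0$. This implies $\E[\max(R,0)]\le CD$. The property is preserved by sums of boundedly many variables. Because $\log N\le D$, it is also preserved by maxima of at most $(N+1)^2$ variables that satisfy it with common constants. We use three further facts.

\begin{enumerate}
\item[(F1)] For every mask, $\B\mapsto\theta(\B)$ is $L(2\Delta+1)$-Lipschitz on $\sB$ in Frobenius norm. Hence $\B\mapsto p(\B)$ is $C$-Lipschitz.
\item[(F2)] Given all the other spins, and hence given any subset of them, $\W_s$ takes each value with probability at least $c$. Thus $M$ stochastically dominates a Binomial$(N,c)$ variable, and $\Prob(M<c_*N)\le e^{-c_*N}$ for a constant $c_*\in(0,1)$.
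\item[(F3)] Each label is uniform on its $\ell$ values, by symmetry among the colors. By induction on $\chi^0_s$, the color $\chi_s$ depends only on the permutations within distance $\chi_s^0-1\le\Delta$ of $s$. Call a set \emph{separated} if its elements are at mutual distance greater than $2\Delta+2$. On such a set, the labels are independent and the closed neighborhoods are disjoint. Greedy coloring partitions $\sS$ into at most $C$ separated sets.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:ind}}\label{app:ind}
\begin{proof}
The scores are functions of $\sS_{tr}$, and no neighbor of an entry of color $k$ has color $k$. This gives the measurability claims. For a set $\mathbb U$ on which $w\equiv1$,
\[
\Prob(\W=w,\ \sS_{tr}=\mathbb U)=\Prob(\W=w)\,q^{|\mathbb U|}(1-q)^{|\{s\notin\mathbb U:\,w_s=1\}|}.
\]
Conditioning on the labels does not change this formula. Since $\sI$ contains no edge, the right side, as a function of $(w_s)_{s\in\sI}$, is proportional to $\prod_{s\in\sI}e^{\theta_s(\B^*)w_s}(1-q)^{\ind{w_s=1}}$. This is the stated product law.
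\end{proof}

\subsection{Ising Model Estimation Error Bound}\label{app:est}
Fix a target fold $\sT$ and its auxiliary fold $\sA$. Let $\sI=\sT\cup\sA$ and $\mathfrak F$ be as in Proposition~\ref{prop:ind}. We first show that one fold identifies the whole parameter.

\begin{lemma}\label{lem:iso}
For $u\ge0$, with probability at least $1-e^{-u}$, all $\B\in\sB$ satisfy
\[
\fn{\B-\B^*}^2\le C\big(\|p(\B)-p^*\|_{\sA}^2+D+u\big).
\]
\end{lemma}
\begin{proof}
Fix $\B$ and let $y_s=(\B_s-\B_s^*)^2/(4\xi^2)\in[0,1]$. The average of $\theta_s(\B)-\theta_s(\B^*)$ over all configurations of the neighbors of $s$ equals $h(\B_s)-h(\B_s^*)$. So some configuration $w^s$ gives $|\theta_s(\B)-\theta_s(\B^*)|\ge|\B_s-\B_s^*|/L$. Let $I_s$ be the indicator that $\W_s=-1$, that the neighbors of $s$ are in configuration $w^s$, and that $s$ has the label of $\sA$. If $I_s=1$, then $s\in\sA$ and $(p_s(\B)-p_s^*)^2\ge cy_s$.

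By (F3), there is a separated set $\sS'$ with $y:=\sum_{s\in\sS'}y_s\ge c\fn{\B-\B^*}^2$. List its elements in any order. By (F2) and (F3), each $I_s$ equals one with probability at least a constant $c_1$, given the preceding indicators. Therefore
\[
\E\exp\Big(-\sum_{s\in\sS'}y_sI_s\Big)\le\prod_{s\in\sS'}\big[1-c_1(1-e^{-y_s})\big]\le e^{-c_1y/2}.
\]
Markov's inequality gives $\Prob(\sum_{\sS'}y_sI_s\le c_1y/4)\le e^{-c_1y/4}$. Hence, for a constant $c_2$,
\begin{equation}\label{eq:point}
\Prob\big(\|p(\B)-p^*\|_{\sA}<c_2\fn{\B-\B^*}\big)\le\exp\big(-c_2\fn{\B-\B^*}^2\big).
\end{equation}

Consider the shell $\{\B\in\sB:\rho\le\fn{\B-\B^*}\le2\rho\}$. By Lemma~\ref{lem:net} and (F1), it contains a deterministic net of size $e^{C_1D}$ that approximates every $p(\B)$ in the shell to within $c_2\rho/2$. Applying \eqref{eq:point} on the net gives
\[
\|p(\B)-p^*\|_{\sA}\ge c_2\rho/2\ge c_2\fn{\B-\B^*}/4
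\]
throughout the shell, except with probability $e^{C_1D-c_2\rho^2}$. Take $\rho=2^j\rho_0$ for $j\ge0$, where $c_2\rho_0^2=C_1D+u+1$. The exceptional probabilities sum to at most $e^{-u}$. For $\fn{\B-\B^*}\le\rho_0$ the claim is immediate.
\end{proof}

\begin{proof}[Proof of \eqref{eq:est}]
The objective in \eqref{eq:mle} is at least as large at $\hB$ as at $\B^*$. Rearranging this and using Pinsker's inequality for Bernoulli laws gives
\[
2\|\hp-p^*\|_{\sA}^2\le\sum_{s\in\sA}\mathrm{KL}(p_s^*\,\|\,\hp_s)\le2\sum_{s\in\sA}(Z_s-p_s^*)\big[\theta_s(\hB)-\theta_s(\B^*)\big].
\]
Condition on $\mathfrak F$ and the signs. By Proposition~\ref{prop:ind}, (F1) and Lemma~\ref{lem:offset}, the right side is at most $\eta\fn{\hB-\B^*}^2+C(D+u)/\eta$ with probability at least $1-e^{-u}$. Insert this into Lemma~\ref{lem:iso} and take $\eta$ to be a small constant. We obtain $\fn{\hB-\B^*}^2\preceq D$.
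\end{proof}

\subsection{Error of the Imputed Scores}\label{app:imp}
For an interval $J$, let $n(J)=\sum_{s\in\sT}\ind{V_s\in J}$ and $\hn(J)=\sum_{s\in\sT}\ind{\hv_s\in J}$.

\begin{lemma}\label{lem:imp}
There is a random variable $R\ge1$ with $R\preceq D$ such that, for all $t\in[-\infty,\infty]$ and all intervals $J$,
\begin{equation}\label{eq:imp}
\Big|\sum_{s\in\sT}\delta_s(\B^*)e_s(t)\Big|\le R,\qquad \hn(J)\le\frac4\kappa\,n(J)+R .
\end{equation}
\end{lemma}
\begin{proof}
Let $V=(V_s)_{s\in\sT}$ be the vector of true scores, including the unobserved ones. We show that $\Psi(V)\preceq D$ and then compare $\hv$ with $V$. Given $\mathfrak F$, the pairs $(\sigma_s,Z_s)$, $s\in\sI$, are independent. Each $s\in\sI$ belongs to $\sT$ with probability $1/2$ and to $\sO$ with probability $p_s^*/2$.

\emph{The term $\Psi_1(V)$.} Put $f_s=\ind{V_s\le t}$. As $t$ varies, $f$ runs through at most $N+1$ vectors, all $\mathfrak F$-measurable. The expression inside the absolute value in $\Psi_1(V)$ equals
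\begin{multline}\label{eq:three}
\sum_{s\in\sI}\delta_s(\B)f_s\Big(\ind{s\in\sT}-\frac12\Big)
-\sum_{s\in\sI}\frac{\delta_s(\B)f_s}{\hp_s}\Big(\ind{s\in\sO}-\frac{p^*_s}2\Big)\\
-\frac12\sum_{s\in\sI}\delta_s(\B)\delta_s(\B^*)f_s .
\end{multline}
Consider the two maps on $\sB\times\sB$ with coordinates
\[
\Big(\frac{p_s(\B)}{p_s(\B')}-1\Big)f_s\qquad\text{and}\qquad\Big(\frac{p_s(\B)}{p_s(\B')}-1\Big)\frac{f_s}{p_s(\B')},\qquad s\in\sI .
\]
They are $\mathfrak F$-measurable and $C$-Lipschitz, and they vanish at $(\B^*,\B^*)$. Apply Lemma~\ref{lem:offset} to each with $\eta=1/8$, and take a union bound over $f$. The resulting bound is uniform in $\B'$, so we may set $\B'=\hB$. Thus there is $R_1\preceq D$ such that, for all $\B$ and $t$, the first two sums in \eqref{eq:three} have total absolute value at most
\[
\tfrac14\big(\fn{\B-\B^*}^2+\fn{\hB-\B^*}^2\big)+R_1\le\tfrac12\fn{\B-\hB}^2+\tfrac34\fn{\hB-\B^*}^2+R_1 .
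\]
By (F1), the absolute value of the third term is at most
\[
C\fn{\B-\hB}\fn{\B^*-\hB}\le\tfrac12\fn{\B-\hB}^2+C\fn{\hB-\B^*}^2 .
\]
Hence $\Psi_1(V)\le R_1+C\fn{\hB-\B^*}^2\preceq D$.

\emph{The term $\Psi_2(V)$.} Given $\mathfrak F$, the variables $\ind{s\in\sT}-(2/\kappa)\ind{s\in\sO}$, $s\in\sI$, are independent and bounded, with means at most $-1/2$. There are at most $(N+1)^2$ sets of the form $\{s\in\sI:V_s\in J\}$. So Lemma~\ref{lem:hoef}(b) gives $\Psi_2(V)\preceq D$. The same argument for $\ind{s\in\sO}-2\cdot\ind{s\in\sT}$ gives $R_2\preceq D$ with
\begin{equation}\label{eq:OT}
\sum_{s\in\sO}\ind{V_s\in J}\le2n(J)+R_2\qquad\text{for all }J .
\end{equation}

\emph{Comparison with $\hv$.} Let $\pi(x)=\min\{y\in\mathbb V:y\ge x\}$. This map is non-decreasing and fixes every score of $\sO$. The preimage of an interval is therefore an interval containing the same scores of $\sO$. For real $t$, the preimage of $(-\infty,t]$ is empty or of the form $(-\infty,t']$. It follows that $\Psi(\hv)\le\Psi(\pi(V))\le\Psi(V)$.

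Now take $\B=\B^*$ in both $\Psi_1(V)$ and $\Psi_1(\hv)$. The sums over $\sO$ cancel, and for real $t$ we get
\[
\Big|\sum_{s\in\sT}\delta_s(\B^*)e_s(t)\Big|\le2\Psi(V)+2\fn{\hB-\B^*}^2\preceq D .
\]
For $t=\pm\infty$ the left side is zero. Finally, $\Psi_2(\hv)\le\Psi(V)$ and \eqref{eq:OT} give $\hn(J)\le(4/\kappa)n(J)+2R_2/\kappa+\Psi(V)$.
\end{proof}

\subsection{Proof of the Coverage Guarantee}\label{app:cov}
Let $\mathfrak G$ be generated by $\mathfrak F$, the signs and $(Z_s)_{s\in\sA}$. Given $\mathfrak G$, the set $\sT$ and the values $V_s,\hv_s,\hp_s,p_s^*$ for $s\in\sT$ are fixed, and the $Z_s$, $s\in\sT$, are independent Bernoulli$(p_s^*)$ variables. Write $\hq=\hq_{\sT}$.

The true scores are distinct, so \eqref{eq:imp} shows that every jump of $\Gamma$, including the one at $\infty$, has size at most
\begin{equation}\label{eq:jump}
\big[n(\{t\})+\hn(\{t\})\big]/\kappa\le CR .
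\end{equation}
Hence $0\le\Gamma(\hq)\le CR$. Together with \eqref{eq:decomp} and \eqref{eq:imp}, this gives
\begin{equation}\label{eq:GH}
|G(\hq)+H(\hq)|\le CR .
\end{equation}
Also, when $M\ge1$,
\begin{equation}\label{eq:sum}
\Cov-(1-\alpha)=\frac1M\sum_{\sT}G_{\sT}(\hq_{\sT}),
\end{equation}
where the subscript indicates the fold. No independence between folds will be needed.

\begin{proof}[Proof of \eqref{eq:real}]
We may assume $u\le c_*N$, since otherwise the bound is trivial. Given $\mathfrak G$, the process $H$ is a difference of two partial-sum processes of independent, centered, bounded variables, ordered by $V_s$ and by $\hv_s$ respectively. Lemma~\ref{lem:hoef}(a) gives $\sup_t|H(t)|\le C\sqrt{Nu}$ with probability at least $1-4e^{-u}$. By \eqref{eq:GH} and (F2), with probability at least $1-Ce^{-u}$ we have $M\ge c_*N$ and $|G_{\sT}(\hq_{\sT})|\le C(\sqrt{Nu}+D)$ for all folds. Then \eqref{eq:sum} bounds the first term in \eqref{eq:real}.

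For the second term, write
\[
G(t)-\frac M\ell\big[F(t)-(1-\alpha)\big]=\sum_{s\in\sS_{miss}}\big[\ind{V_s\le t}-(1-\alpha)\big]\Big(\ind{s\in\sT}-\frac1\ell\Big).
\]
Condition on $(\W,\sS_{tr})$ and split the sum over the separated sets of (F3). Within each set the last factors are independent and centered. Lemma~\ref{lem:hoef}(a) bounds the supremum over $t$ of the absolute value by $C\sqrt{Nu}$, with probability at least $1-Ce^{-u}$. Setting $t=\hq$ finishes the proof. Integrating the tail bound gives the bound on $\E[\Err]$.
\end{proof}

For \eqref{eq:mean}, we must show that $H$ stays nearly centered at the random point $\hq$. For $s\in\sT$, let $\hq^{\,s}$ be the threshold obtained by replacing $Z_s$ with $1-Z_s$ in Step III, with all $\mathfrak G$-measurable quantities held fixed.

\begin{lemma}\label{lem:stable}
$\sum_{s\in\sT}|e_s(\hq)-e_s(\hq^{\,s})|\preceq D$.
\end{lemma}
\begin{proof}
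Changing one $Z_s$ changes $\Gamma(t)$ by at most $1+(1-\hp_s)/\hp_s\le1/\kappa$, for every $t$. Define
\[
t_-=\min\{t:\Gamma(t)\ge-1/\kappa\},\qquad t_+=\min\big(\{t:\Gamma(t)\ge1/\kappa\}\cup\{\infty\}\big).
\]
Then $\hq$ and all the $\hq^{\,s}$ lie in $[t_-,t_+]$. With $J_0=(t_-,t_+]$, the sum in the lemma is therefore at most $n(J_0)+\hn(J_0)$. By \eqref{eq:jump},
\begin{equation}\label{eq:up}
\Gamma(t_+)-\Gamma(t_-)\le2/\kappa+CR\le CR .
\end{equation}

We next bound the increments of $\Gamma$ from below. Let $Y_s=(Z_s-p_s^*)/\hp_s$. For any $J=(t,t']$, \eqref{eq:decomp} and \eqref{eq:imp} give
\[
\Gamma(t')-\Gamma(t)\ge\sum_{s\in\sT:\,V_s\in J}(1-Z_s+Y_s)-\sum_{s\in\sT:\,\hv_s\in J}Y_s-2R .
\]
Given $\mathfrak G$, apply Lemma~\ref{lem:hoef}(b) to the variables $\kappa/2-(1-Z_s+Y_s)$, whose means are at most $-\kappa/2$, and to the variables $Y_s-\kappa^2/16$. Each of the two sums ranges over at most $(N+1)^2$ possible $\mathfrak G$-measurable index sets. So there is $R'\preceq D$ such that, simultaneously for all $J=(t,t']$,
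\[
\Gamma(t')-\Gamma(t)\ge\frac\kappa2\,n(J)-\frac{\kappa^2}{16}\,\hn(J)-2R-R'\ge\frac\kappa4\,n(J)-3R-R' .
\]
The last step uses the second inequality in \eqref{eq:imp}. Taking $J=J_0$ and comparing with \eqref{eq:up} gives $n(J_0)\preceq D$. Then \eqref{eq:imp} gives $\hn(J_0)\preceq D$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mean}]
Let $\bar M=\max(M,c_*N)$. By (F2), \eqref{eq:GH} and \eqref{eq:sum},
\[
\big|\E[\Cov]-(1-\alpha)\big|\le2e^{-c_*N}+\frac{CD}N+\sum_{\sT}\Big|\E\,\frac{H_{\sT}(\hq_{\sT})}{\bar M}\Big| .
\]
Fix a fold and condition on $\mathfrak G$. Let $\varphi$ be a function of $(Z_j)_{j\in\sT}$, and let $\varphi^{s,z}$ be its value when $Z_s$ is set to $z$. Independence gives
\[
\E[(Z_s-p^*_s)\varphi\mid\mathfrak G]=p_s^*(1-p_s^*)\,\E[\varphi^{s,1}-\varphi^{s,0}\mid\mathfrak G].
\]
Take $\varphi=e_s(\hq)/\bar M$. Since $|e_s|\le1$ and changing $Z_s$ moves $\bar M$ by at most one,
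\[
|\varphi^{s,1}-\varphi^{s,0}|\le\frac{|e_s(\hq)-e_s(\hq^{\,s})|}{c_*N}+\frac1{(c_*N)^2}.
\]
Divide by $\hp_s\ge\kappa$, sum over $s\in\sT$ and take expectations. Lemma~\ref{lem:stable} yields $|\E[H(\hq)/\bar M]|\le CD/N$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
We construct two mixtures of admissible instances that give the same law to the observed data.

\emph{A set on which the parameter is unrestricted.} Choose $k$ with $r_{k-1}d_kr_k\ge D/K$. Let $\mathbb L_0$ and $\mathbb M_K$ each consist of the empty index. By \eqref{eq:adm}, we can choose sets $\mathbb L_j\subset\mathbb L_{j-1}\times[d_j]$ for $1\le j<k$, and $\mathbb M_j\subset[d_{j+1}]\times\mathbb M_{j+1}$ for $k\le j<K$, each of size $r_j$. Let $\sQ_0=\mathbb L_{k-1}\times[d_k]\times\mathbb M_k$. The $j$-th unfolding of a tensor supported on $\sQ_0$ has at most $r_j$ nonzero rows if $j<k$, and at most $r_j$ nonzero columns if $j\ge k$. So its TT rank is at most $\mathbf r$.

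Apply an independent uniform permutation to each mode of $\sQ_0$, and intersect the result with a uniformly chosen color class of $\chi^0$. The resulting set $\sQ$ contains no edge, and every tensor supported on it has TT rank at most $\mathbf r$. For every $s$, $\Prob(s\in\sQ)=|\sQ_0|/((\Delta+1)N)$. Fix a constant $a\in(0,1/2]$ with $\frac12|\log(1\pm a)|\le\xi/L$, and put $\beta=a\Prob(s\in\sQ)$. Then $cD/N\le\beta\le1$.

\emph{The two mixtures.} Under $\Prob_0$, let $\B^*=0$ and let the $V_s$ be i.i.d.\ uniform on $(0,1)$, independent of $(\W,\sS_{tr})$. For fixed $\sQ$, define
\[
\frac{d\Prob_{\sQ}}{d\Prob_0}=\prod_{s\in\sQ\cap\sS_{miss}}\big[1+a(1-2V_s)\big].
\]
Each factor integrates to one over an unobserved variable. So $\Prob_{\sQ}$ is a probability law, and the observed data have the same law under $\Prob_{\sQ}$ and $\Prob_0$.

Under $\Prob_{\sQ}$ and given $V$, the mask follows \eqref{eq:ising} with $\B_s^*=0$ off $\sQ$ and
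\[
h(\B_s^*)=h(0)-\tfrac12\log\big[1+a(1-2V_s)\big],\qquad s\in\sQ .
\]
Indeed, this equation has a solution in $[-\xi,\xi]$ by the choice of $a$. Every edge has an endpoint outside $\sQ$, so all interactions still equal $g(0,0)$. Thus $\Prob_{\sQ}$ is a mixture of admissible instances, and so is its average $\Prob_1$ over $\sQ$.

Condition on the observed data and on the randomness of the rule, and suppose $M\ge1$. Under $\Prob_0$, the missing scores are i.i.d.\ uniform. Under $\Prob_1$, the set $\sQ$ is independent of the data, so each missing score has distribution function $t+\beta t(1-t)$. Let $t_s$ be $\hq_s$ clipped to $[0,1]$, and put $x_s=|t_s-(1-\alpha)|$ and $\nu=\alpha(1-\alpha)$. Then $t_s(1-t_s)\ge\nu-x_s$. Let $R_{i,s}$ be the conditional mean of $|F(t_s)-(1-\alpha)|$ under $\Prob_i$. By (F2), we may assume $\Prob_0(M\ge1)\ge3/4$.

\emph{Threshold error.} Jensen's inequality gives $R_{0,s}\ge x_s$ and
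\[
R_{0,s}+R_{1,s}\ge\max\{x_s,\beta t_s(1-t_s)\}\ge\beta\nu/2 .
\]
Averaging over $s$ and the data proves $\sup\E[\Err]\ge c_\alpha D/N$.

For the other term, if $x_s\ge\nu/2$ then $R_{0,s}\ge\nu/2$. Otherwise, under $\Prob_0$, $U=M(F(t_s)-t_s)$ is a centered binomial variable with $\E U^2\ge M\nu/2$ and $\E U^4\le M^2$. H\"older's inequality gives $\E|U|\ge(\E U^2)^{3/2}/(\E U^4)^{1/2}\ge c_\alpha\sqrt M$. Since $\E|U|/M\le R_{0,s}+x_s\le2R_{0,s}$, we have $R_{0,s}\ge c_\alpha N^{-1/2}$ in both cases. This proves the first claim.

\emph{Expected coverage.} If $\sup\E[\Err]\le\nu/2$, then
\[
\E_1[\Cov]-\E_0[\Cov]=\beta\,\E_0\Big[\frac{\ind{M\ge1}}M\sum_{s\in\sS_{miss}}t_s(1-t_s)\Big]\ge\beta\Big(\frac{3\nu}4-\E_0[\Err]\Big)\ge\frac{\beta\nu}4 .
\]
So one of the two expected coverages differs from $1-\alpha$ by at least $\beta\nu/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}
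\begin{proof}
Constants here may depend on $\alpha$ and $\Lambda$. Let $x\in\{-1,1\}^{\sS}$ be the outer product of $K$ independent uniform sign vectors in $\{-1,1\}^d$. Put $\eta_0=d^{1-K}/2$ and $\varepsilon^2=\lambda\eta_0$, where the constant $\lambda\le1/2$ is chosen below. Let $\B^*=2\operatorname{artanh}(\varepsilon)\,x$, which lies in $\sB$ for large $d$. Given $x$, the spins are independent with means $\varepsilon x_s$.

Let $\gamma=\min(\alpha,1-\alpha)/4$. Given $x$, draw the $V_s$ independently of each other and of $(\W,\sS_{tr})$, with density $1+x_s$ on $(0,\gamma)$, density $1$ on $[\gamma,1-\gamma]$, and density $1-x_s$ on $(1-\gamma,1)$. Then $\Prob(V_s\le t\mid x)=t+\gamma x_s$ for $t\in[\gamma,1-\gamma]$. It suffices to bound $\E[\Cov]$ under this mixture.

\emph{The other spins say little about $x_s$.} We use a second-moment calculation of the kind familiar from spiked tensor detection \citep{mrz}. Let $m_s=\E[x_s\mid\W_j,\,j\ne s]$ and $\Phi(\eta)=\E\prod_j(1+\eta x_j)$. Let $w$ be a uniform sign tensor. The entrywise product of two independent copies of $x$ has the law of $x$. So Bayes' formula and the Cauchy--Schwarz inequality give
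\[
\E|m_s|=\E_w\Big|\E_x\Big[x_s\prod_{j\ne s}(1+\varepsilon x_jw_j)\Big]\Big|\le\Big(\E\Big[x_s\prod_{j\ne s}(1+\varepsilon^2x_j)\Big]\Big)^{1/2}.
\]
Summing over $s$ yields $\sum_s\E|m_s|\le\sqrt{N\Phi'(\varepsilon^2)}$.

Every product of entries of $x$ has mean $0$ or $1$. The mean is $0$ for an odd number of entries and for two distinct entries. Thus $\Phi(\eta)=1+\sum_{j\ge4}a_j\eta^j$ with $a_j\ge0$. Let $U_k$ be the sum of the coordinates of the $k$-th sign vector, so that $\sum_jx_j=U_1\cdots U_K$. Using $1+y\le e^y$ and integrating out $U_1$ gives $\Phi(\eta_0)\le\E e^T$, where
\[
T=\tfrac12\eta_0^2d\,(U_2\cdots U_K)^2\le U_2^2/(8d).
\]
By Hoeffding's inequality, $\E[U_2^2e^{U_2^2/(8d)}]\le Cd$. Hence $\Phi(\eta_0)-1\le\E[Te^T]\le C\eta_0^2N$. Since $j\lambda^j\le4\lambda^4$ for $j\ge4$,
\[
\varepsilon^2\Phi'(\varepsilon^2)=\sum_{j\ge4}j\lambda^ja_j\eta_0^j\le C\lambda^4\eta_0^2N=C\lambda^2\varepsilon^4N .
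\]
We conclude that $\sum_s\E|m_s|\le C\lambda\varepsilon N$, with $C$ independent of $\lambda$. Bayes' formula also gives
\begin{equation}\label{eq:post}
\big|\E[x_s\mid\W]-\varepsilon\W_s\big|=\Big|\frac{m_s+\varepsilon\W_s}{1+\varepsilon\W_sm_s}-\varepsilon\W_s\Big|=\frac{(1-\varepsilon^2)|m_s|}{1+\varepsilon\W_sm_s}\le2|m_s| .
\end{equation}

\emph{The weights cannot remove the bias.} The event $\Omega=\{|\sS_{cal}|\ge cN,\ M\ge cN\}$ has probability at least $1-2e^{-cN}$ for a small $c$. On $\Omega$, the normalized weights $\bar\omega_s=\omega_s/\sum_{j\in\sS_{cal}}\omega_j$ are at most $C_2/N$ for all $s\in\sS$. Let $\mu_{cal}=\sum_{\sS_{cal}}\bar\omega_sx_s$ and $\mu_{miss}=M^{-1}\sum_{\sS_{miss}}x_s$. Given $\W$, the split and the weights are independent of $x$. So \eqref{eq:post} gives
\begin{equation}\label{eq:gap}
\E[(\mu_{cal}-\mu_{miss})\mathbf 1_\Omega]\ge2\varepsilon\Prob(\Omega)-C\lambda\varepsilon\ge\varepsilon,
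\end{equation}
once $\lambda$ is a small enough constant and $d$ is large.

\emph{The bias lowers the coverage.} On $\Omega$, let $F_{cal}(t)=\sum_{\sS_{cal}}\bar\omega_s\ind{V_s\le t}$ and
\[
\rho=\frac{C_2}N+\sup_{\gamma\le t\le1-\gamma}\big(|F_{cal}(t)-t-\gamma\mu_{cal}|+|F(t)-t-\gamma\mu_{miss}|\big).
\]
Given $x$, the mask, the split and the weights, both differences are centered weighted empirical processes of independent variables, with weights at most $C/N$. Symmetrization, followed by Lemma~\ref{lem:hoef}(a) in the order of the $V_s$, gives $\E[\rho\mathbf 1_\Omega]\le CN^{-1/2}$.

If $\rho\le\gamma$, then $t_*=1-\alpha-\gamma\mu_{cal}+\rho$ lies in $[\gamma,1-\gamma]$, and $F_{cal}(t_*)-C_2/N\ge1-\alpha$. The mass at $\infty$ is at most $C_2/N$, so every threshold is at most $t_*$. Therefore
\[
\Cov\le F(t_*)\le1-\alpha-\gamma(\mu_{cal}-\mu_{miss})+2\rho .
\]
If $\rho>\gamma$, this bound on $\Cov$ holds trivially with $2\rho/\gamma$ in place of $2\rho$. By \eqref{eq:gap}, $\E[\Cov]\le1-\alpha-\gamma\varepsilon+CN^{-1/2}$. Since $\varepsilon=\sqrt{\lambda/2}\,\sqrt{d/N}$ and $N=d^K$, the theorem follows for large $d$.
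\end{proof}

\section{Technical Lemmas}\label{app:lemmas}
The first lemma is the usual covering bound for tensor trains \citep{rauhut}. The second is an offset inequality in the spirit of \citet{offset}. We include proofs of the forms used above.

\begin{lemma}\label{lem:net}
For $\rho>0$ and $0<\epsilon\le1$, every subset of $\{\B\in\sB:\fn{\B-\B^*}\le\rho\}$ contains an $\epsilon\rho$-net of itself of size at most $(6K/\epsilon)^{4D}$.
\end{lemma}
\begin{proof}
The tensor $(\B-\B^*)/\rho$ has TT rank at most $2\mathbf r$ and Frobenius norm at most one. Take a left-orthogonal TT representation \citep{ose} and pad its cores with zeros to ranks $2\mathbf r$. The cores have at most $4D$ entries in total. The left unfoldings of the first $K-1$ cores have operator norm at most one, and the last core has Frobenius norm at most one. The tensor is multilinear in its cores, and its Frobenius norm is at most the product of these $K$ norms. The unit ball of an $m$-dimensional normed space has an $\epsilon/(2K)$-net of size at most $(6K/\epsilon)^m$. Replacing the cores one at a time gives a cover by at most $(6K/\epsilon)^{4D}$ balls of radius $\epsilon\rho/2$. Choose one point of the subset in each ball that meets it.
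\end{proof}

\begin{lemma}\label{lem:offset}
Let $(\Theta,\tau^*)$ be $(\sB,\B^*)$ or $(\sB\times\sB,(\B^*,\B^*))$, with the Euclidean norm. Let $\psi:\Theta\to\mathbb R^n$ be $A$-Lipschitz with $\psi(\tau^*)=0$, and let $Y_1,\ldots,Y_n$ be independent and centered with $|Y_i|\le1$. For $\eta>0$ and $u\ge0$, with probability at least $1-e^{-u}$,
\[
|\langle\psi(\tau),Y\rangle|\le\eta\|\tau-\tau^*\|^2+CA^2(D+u)/\eta\qquad\text{for all }\tau\in\Theta .
\]
\end{lemma}
\begin{proof}
The increments of the process have sub-Gaussian norm at most $CA\|\tau-\tau'\|$. Dudley's inequality \citep[Theorem 8.1.6]{ver} states that, with probability at least $1-2e^{-z}$, the oscillation of such a process on a set with covering numbers $\mathcal N(\epsilon)$ is at most
\[
CA\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\sqrt z\cdot\mathrm{diameter}\Big).
\]
By Lemma~\ref{lem:net}, on $\{\tau\in\Theta:\|\tau-\tau^*\|\le\rho\}$ this is at most $C_3A\rho\sqrt{D+z}$. Take $\rho_j=2^j\rho_0$ and $z_j=4^j(u+2)$ for $j\ge0$, where $\rho_0=4C_3A\sqrt{D+u+2}/\eta$. The failure probabilities sum to at most $e^{-u}$, and the bound on the $j$-th ball is at most $\eta\rho_j^2/4$. This is at most $\eta\|\tau-\tau^*\|^2$ when $j\ge1$ and $\|\tau-\tau^*\|>\rho_{j-1}$. For $j=0$, it is at most $CA^2(D+u)/\eta$.
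\end{proof}

\begin{lemma}[\citealp{hoef}]\label{lem:hoef}
Let $Y_1,\ldots,Y_n$ be independent with $|Y_i|\le a$, and let $u\ge0$.
\begin{enumerate}
\item[(a)] If all $\E Y_i=0$, then $\Prob\big(\max_k|\sum_{i\le k}Y_i|>a\sqrt{2nu}\big)\le2e^{-u}$.
\item[(b)] If all $\E Y_i\le-b<0$, then $\Prob\big(\sum_iY_i>u\big)\le e^{-2bu/a^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Hoeffding's lemma gives $\E e^{\lambda Y_i}\le\exp(\lambda\E Y_i+\lambda^2a^2/2)$. Part (a) follows from Doob's maximal inequality. For (b), take $\lambda=2b/a^2$, so that $\E e^{\lambda Y_i}\le1$, and apply Markov's inequality.
\end{proof}

\end{document}
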